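\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\id}{\mathrm{id}}
\setlist[enumerate]{label=(\roman*)}

\title{Sharp Conditions for Exact Gradients of\\ Event SDEs Driven by Rough Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the differentiability theorem of Holberg and Salvi for differential equations with event discontinuities can be extended. Suppose that, near each of its points, the event surface is either transversal to the noise, or tangent to the noise and transversal to the drift. We show that pathwise gradients exist almost everywhere, for every continuous $p$-rough signal, if and only if the transition function commutes with the noise to order $\lceil p\rceil-1$. Necessity is proved by constructing, for every equation that violates the condition, a signal for which the solution is differentiable at almost no point of a ball. We then show that Brownian motion needs only order one, which is less than its regularity predicts, and that this order is necessary. Finally, we prove that under Brownian or fractional noise the times of events triggered by the noise have gradient zero. In particular, the spike times of a hard-threshold integrate-and-fire network with noisy membrane potentials almost surely have exact gradients, and all of them vanish.
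\end{abstract}

\section{Introduction}

Spiking neurons are usually described by differential equations whose state is reset on reaching a given surface. The basic stochastic example is the leaky integrate-and-fire neuron \cite{gerstner}. Its membrane potential follows
\begin{equation}\label{eq:slif}
dv_t=\mu_1(i_t-v_t)\,dt+\gamma\,dB_t
\end{equation}
and is sent back to $0$ at a threshold $\psi>0$. Holberg and Salvi \cite{hs} treat such models as \emph{Event SDEs} and, more generally, as \emph{Event RDEs}. The state solves
\begin{equation}\label{eq:rde}
dy_t=\mu(y_t)\,dt+\sigma(y_t)\,d\x_t
\end{equation}
for a rough path $\x$, and a transition function $\T$ is applied on the surface $\Sigma=\{\E=0\}$. They prove \cite[Theorem 3.2]{hs} that solutions and event times are differentiable in the initial condition provided that, on $\Sigma$,
\[
\text{(H1)}\ \ \sigma\circ\T=\nabla\T\,\sigma,\qquad
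\text{(H2)}\ \ \nabla\E\,\sigma=0,\qquad
\text{(H3)}\ \ \nabla\E\,\mu\neq0.
\]

These conditions are restrictive: (H2) already excludes \eqref{eq:slif}. They also take no account of how rough the signal is. We ask which of them are needed, and what is gained by dropping the others.

\subsection{Contributions}

We identify a hierarchy of commutation conditions between $\T$ and $\sigma$, whose first level is a weak form of (H1). Theorem \ref{thm:suff} shows that level $\lceil p\rceil-1$ gives gradients at almost every initial condition for every $p$-rough signal, without (H2) or (H3). Theorem \ref{thm:nec} is the matching lower bound. It constructs a signal that destroys differentiability for any equation in which this level fails at a non-degenerate point of $\Sigma$. Together they give a necessary and sufficient condition, which changes at each integer value of $p$ (Corollary \ref{cor:iff}).

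For Brownian motion, Theorem \ref{thm:bm} shows that the exact condition is the first level, a single inclusion of kernels. Lastly, Theorem \ref{thm:zero} shows that where (H2) fails, the event times have gradient zero for Brownian and fractional signals. Thus (H2) is not needed for spike time gradients to exist, but it is needed for them to carry information.

\section{Related work}

\paragraph{Differential equations with events} For ODEs, the jump of the derivative at a transversal event is given by the saltation matrix \cite{ag}. It underlies neural event functions \cite{chen} and exact backpropagation for spiking networks \cite{wp}. Stochastic hybrid systems were studied for optimal control in \cite{pc}. The closest work is \cite{hs}, which to our knowledge remains the most general differentiability result with noise. Later work builds on its deterministic part \cite{konig} or keeps the noise out of the membrane potential \cite{dou}. We know of no earlier necessary conditions.

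\paragraph{Hitting times and reflection} Two classical facts are prototypes of our Brownian results. The first passage time of Brownian motion is a pure jump function of the level, and the point at which planar Brownian motion hits a line is a Cauchy process in the level \cite{spitzer}. Reflected diffusions, which also meet a surface transversally to the noise, are pathwise differentiable \cite{andres,lr}. For reflected RDEs, Gassiat \cite{gassiat} constructed a signal that destroys uniqueness.

\paragraph{Tools} Our positive result rests on the differentiability of monotone functions of several variables \cite{cc}, combined with a squeezing argument in the style of \cite{maly}. The use of small loops to produce Lie brackets is familiar from Wong--Zakai anomalies \cite{sussmann,fo}. Here consecutive loops cancel, so that the flow is almost unchanged, and each loop is hidden inside an excursion away from $\Sigma$.

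\section{Differentiability of Event RDEs}

We begin with a neuron that shows what form a sharp condition has to take.

\subsection{A neuron with voltage-dependent noise}\label{sec:neuron}

Let the potential and the current satisfy
\begin{equation}\label{eq:neuron}
dv_t=\mu^v(v_t,i_t)\,dt+dx^1_t,\qquad di_t=\mu^i(v_t,i_t)\,dt+b(v_t)\,dx^2_t,
\end{equation}
with $v$ reset to $0$ at $\psi$. The transitions $(v,i)\mapsto(0,i)$ and $(v,i)\mapsto(v-\psi,i)$ define the same solution. Yet (H1) always fails for the first, and holds for the second when $b(0)=b(\psi)$. A necessary condition must therefore allow $\T$ to be changed away from $\Sigma$.

\subsection{Model definition}

By a \emph{$p$-rough path} we mean a continuous weakly geometric $p$-rough path over $\R^d$ on $[0,T]$, where $p\ge1$. The following assumption is in force throughout.

\begin{assumption}\label{ass:smooth}
The vector fields $\mu,\sigma_1,\dots,\sigma_d$ on $\R^e$ are smooth and bounded together with all their derivatives. The maps $\E:\R^e\to\R$ and $\T:\R^e\to\R^e$ are smooth, $\nabla\E\neq0$ on $\Sigma$, and $\T(\Sigma)\cap\Sigma=\emptyset$.
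\end{assumption}

Let $\Phi_{s,t}$ be the flow of \eqref{eq:rde}, with $\Phi_{t,s}=\Phi_{s,t}^{-1}$.

\begin{definition}[Event RDE \cite{hs}]
For an initial condition $a\notin\Sigma$, put $\tau_0=0$ and $y^0_t=\Phi_{0,t}(a)$. For $n\ge1$, put
\[
\tau_n=T\wedge\inf\{t>\tau_{n-1}:y^{n-1}_t\in\Sigma\},\qquad z_n=y^{n-1}_{\tau_n},\qquad y^n_t=\Phi_{\tau_n,t}(\T(z_n)).
\]
The solution is the path equal to $y^n$ on $[\tau_n,\tau_{n+1})$.
\end{definition}

Parameters are included in $a$ as constant state variables. We write $\partial$ for the derivative in $a$ at a fixed time. Each $y^n_t$ is defined for all $t\in[0,T]$, and it is differentiable at $a$ for one $t$ exactly when it is for all $t$. Let $G_0=\R^e\setminus\Sigma$ and
\begin{align*}
G_n&=\{a\in G_{n-1}:\ \tau_n<T,\text{ and $\tau_n$ and $y^n$ are differentiable at }a\},\\
A_n&=\{a\in G_{n-1}:\ \tau_n<T,\ \nabla\E(z_n)\,\partial y^{n-1}_{\tau_n}\neq0\}.
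\end{align*}
On $G_n$ one can differentiate through $n$ events. On $A_n$ one can differentiate up to the $n$-th event, and some perturbation moves the state across $\Sigma$. The last requirement is automatic if $\partial y^{n-1}$ is invertible, so $A_1=\{\tau_1<T\}$.

Put $\nu=\nabla\E\,\sigma\in\R^{1\times d}$. We call $z\in\Sigma$ a \emph{noise point} if $\nu(z)\ne0$, and a \emph{drift point} if (H2) and (H3) hold on a neighbourhood of $z$ in $\Sigma$. We call $\Sigma$ \emph{regular} if each of its points is of one of these two kinds. In \cite{hs} every point is a drift point.

\subsection{Backpropagation for rough signals}

We view vector fields as differential operators. For a word $I=i_1\dots i_m$ in the letters $1,\dots,d$, let $\sigma_I=\sigma_{i_1}\cdots\sigma_{i_m}$. Define the \emph{defects}
\[
D_I=(\sigma_I\,\id)\circ\T-\sigma_I\T,\qquad D_\mu=\mu\circ\T-\nabla\T\,\mu .
\]
The matrix $D=(D_1,\dots,D_d)$ equals $\sigma\circ\T-\nabla\T\,\sigma$.

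\begin{definition}[Order of commutation]\label{def:comm}
We say that $\T$ commutes to order $k$ at $z\in\Sigma$ if, after replacing $\T$ by some smooth map that agrees with it on $\Sigma$ near $z$, we have $D_I(z)=0$ for $1\le|I|\le k$.
\end{definition}

Order zero is no condition. The possible replacements change $\nabla\T(z)$ by $\xi\,\nabla\E(z)$, with $\xi\in\R^e$ arbitrary. Order one therefore means that $D(z)=\xi\,\nu(z)$ for some $\xi$, or equivalently
\begin{equation}\label{eq:rank}
\ker\nu(z)\subset\ker D(z).
\end{equation}

\begin{theorem}\label{thm:suff}
Let $\x$ be any $p$-rough path and let $n\ge1$. For almost every $a\in A_n$ the following hold.
\begin{enumerate}
\item The event time $\tau_n$ is differentiable at $a$.
\item If $\T$ commutes to order $\lceil p\rceil-1$ at $z_n$, then $a\in G_n$. If in addition $p$ is not an integer, then, with $\T$ chosen as in Definition \ref{def:comm},
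\begin{equation}\label{eq:rec}
\partial y^n_{\tau_n}=\nabla\T(z_n)\,\partial y^{n-1}_{\tau_n}-D_\mu(z_n)\,\partial\tau_n .
\end{equation}
\end{enumerate}
\end{theorem}

Equation \eqref{eq:rec} is the recursion of \cite{hs}. Our main construction shows that the order in (ii) cannot be lowered.

\begin{theorem}\label{thm:nec}
Let $k\ge1$, and suppose that $\T$ fails to commute to order $k$ at some noise point or drift point. Then for every $p>k$ there are a geometric $1/p$-H\"older rough path and a ball $U\subset\R^e\setminus\Sigma$ such that $\tau_1<T$ on $U$, and $y^1$ is differentiable at almost no point of $U$.
\end{theorem}

Since $\lceil p\rceil-1<p$, the two theorems combine as follows.

\begin{corollary}\label{cor:iff}
Let $\Sigma$ be regular and $p\ge1$. The sets $A_n\setminus G_n$ are Lebesgue null for all $n$ and all $p$-rough paths if and only if $\T$ commutes to order $\lceil p\rceil-1$ at every point of $\Sigma$.
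\end{corollary}

\begin{remark}
The threshold can be understood as follows. A trajectory that narrowly misses $\Sigma$ makes an excursion before it returns. If the excursion has size $r$ and the first non-zero defect has length $m$, the miss changes the solution by about $r^m$. The excursion adds about $r^p$ to the $p$-th power of the $p$-variation. These changes can be non-summable exactly when $p>m$.
\end{remark}

\begin{remark}
Conditions (H1) and (H2) together imply commutation to every order (Lemma \ref{lem:defect}). This explains why $p$ does not appear in them.
\end{remark}

Every order occurs already for the neuron \eqref{eq:neuron}. With $\E=v-\psi$ and $\T(v,i)=(v-\psi,i)$ we have $D_1=0$ and $D_2=(0,\,b(v-\psi)-b(v))$. By Theorem \ref{thm:suff}, Lemma \ref{lem:defect} and Proposition \ref{prop:bad}, gradients exist almost everywhere for all $p$-rough signals if and only if
\[
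b^{(j)}(0)=b^{(j)}(\psi)\qquad\text{for all integers }0\le j<p-1 .
\]

\subsection{Backpropagation for Brownian motion}

Brownian motion is a $p$-rough path only for $p>2$, where Corollary \ref{cor:iff} asks for order two. The true requirement is order one.

\begin{theorem}\label{thm:bm}
Let $\x$ be the Stratonovich lift of a $d$-dimensional Brownian motion.
\begin{enumerate}
\item For every $a$ and $n$, almost surely: if $a\in A_n\cap G_n$, then \eqref{eq:rank} holds at $z_n$.
\item For almost every $a$, almost surely on $\{\tau_1<T\}$: $a\in G_1$ if and only if \eqref{eq:rank} holds at $z_1$.
\item Let $\Sigma$ be regular and let \eqref{eq:rank} hold on $\Sigma$. For every $a\notin\Sigma$, almost surely, $a\in G_n$ whenever $\tau_n<T$. Moreover, \eqref{eq:rec} holds with $\T$ chosen so that $D(z_n)=0$, and
\[
\partial\tau_n=
\begin{cases}
-\dfrac{\nabla\E(z_n)\,\partial y^{n-1}_{\tau_n}}{\nabla\E(z_n)\,\mu(z_n)}&\text{at a drift point},\\[2ex]
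0&\text{at a noise point}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) need nothing beyond Assumption \ref{ass:smooth}. The drift case of (iii) is the result of \cite{hs}.

\section{Training stochastic spiking neural networks}

\subsection{Events triggered by the noise}

The zero in Theorem \ref{thm:bm} is not special to Brownian motion. It follows from a one-sided version of the true roughness condition of \cite{fs}.

\begin{assumption}\label{ass:rough}
The rough path $\x$ is $\alpha$-H\"older. For almost every $t$, its increments satisfy
\[
\limsup_{\epsilon\downarrow0}\ \epsilon^{-\min(2\alpha,1)}\,\langle u,x_{t,t+\epsilon}\rangle=+\infty\qquad\text{for all }u\in\R^d\setminus\{0\}.
\]
\end{assumption}

\begin{theorem}\label{thm:zero}
Under Assumption \ref{ass:rough}, $\partial\tau_n=0$ at almost every $a\in A_n$ for which $z_n$ is a noise point. The assumption holds almost surely for fractional Brownian motion with Hurst parameter $H\in(1/4,1)$.
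\end{theorem}

\subsection{Networks with a hard threshold}

Consider finitely many neurons with
\[
dv^k_t=\mu_1(i^k_t-v^k_t)\,dt+\gamma_1\,dB^k_t,\qquad di^k_t=-\mu_2i^k_t\,dt+\gamma_2\,dB^k_t,\qquad v^k_0<\psi .
\]
Here the $B^k$ are independent planar Brownian motions, and $\gamma_1\neq0$ and $\gamma_2$ are row vectors. When $v^k$ reaches $\psi$ it is reset to $0$, and each other current $i^j$ is increased by a weight $w_{kj}$. This is the network of \cite{hs} with stochastic firing replaced by a threshold.

\begin{corollary}\label{cor:net}
For every choice of weights and initial state, almost surely, each spike time before $T$ is differentiable in the weights and the initial state, and its derivative is zero.
\end{corollary}

Hence any differentiable loss of finitely many of these spike times has exact gradient zero, although the law of the spike times depends on the parameters.

\section{Conclusion}

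We found the weakest condition under which an Event RDE with a regular event surface has exact gradients for all $p$-rough signals, and the corresponding condition for Brownian motion. The class is strictly larger than that of \cite{hs}. Under Brownian or fractional noise, however, the new events have times with zero gradient. For pathwise training on spike times, the tangency assumption of Holberg and Salvi therefore cannot be removed.

Some questions remain. Our positive results assume smooth coefficients and continuous signals, although the counterexamples apply a fortiori to wider classes. Theorem \ref{thm:nec} does not cover points of $\Sigma$ that are neither noise points nor drift points. We also have not determined the exact order of commutation for fractional Brownian motion with $H<1/2$.

\appendix
\section*{Appendix}

Section \ref{app:flow} collects the expansions used in all the proofs. Sections \ref{app:suff}, \ref{app:nec} and \ref{app:bm} prove Theorems \ref{thm:suff}, \ref{thm:nec} and \ref{thm:bm}. Section \ref{app:zero} proves the results on vanishing gradients.

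\section{Rough flows near an event}\label{app:flow}

We use the following facts from \cite[Chapters 10--12]{fv}. The maps $\Phi_{s,t}$ form a flow of smooth diffeomorphisms. Their first two derivatives are bounded, uniformly in $s,t$ and for $\x$ in bounded sets. Both $\Phi_{s,t}$ and $\nabla\Phi_{s,t}$ are continuous in $(s,t,\x)$, locally uniformly in space.

\subsection{Taylor expansions}

Let $\rho_{s,t}$ be the homogeneous $p$-variation norm of $\x$ between $s$ and $t$. Let $\x^I_{s,t}$ be the coordinates of its signature, taken along the reversed path if $t<s$. Then $\x^I_{s,t}=O(\rho_{s,t}^{|I|})$.

\begin{lemma}\label{lem:taylor}
Let $f$ be smooth and $k\ge0$. Uniformly for $z$ in compact sets and $\rho_{s,t}\le1$,
\begin{align}
f(\Phi_{s,t}z)-f(z)&=\sum_{1\le|I|\le k}\sigma_If(z)\,\x^I_{s,t}+(t-s)\,\mu f(z)+O(R),\label{eq:taylor}\\
\Phi_{s,t}(\T z)-\T(\Phi_{s,t}z)&=\sum_{1\le|I|\le k}D_I(z)\,\x^I_{s,t}+(t-s)\,D_\mu(z)+O(R),\label{eq:defect}
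\end{align}
where $R=\rho_{s,t}^{k+1}+\rho_{s,t}|t-s|+|t-s|^2$.
\end{lemma}

\begin{proof}
For the flow $\Psi$ without drift and $k\ge\lfloor p\rfloor$, \eqref{eq:taylor} is the Euler estimate \cite[Chapter 10]{fv}, with $f(y)$ appended to the state. For smaller $k$, move the extra terms into the remainder.

With drift, $\Phi_{s,t}z=\Psi_{s,t}(u_t)$, where $u_s=z$ and $\dot u_t=\nabla\Psi_{s,t}(u_t)^{-1}\mu(\Psi_{s,t}u_t)$. This is the chain rule for smooth signals, and it passes to the limit. Since $\Psi_{s,t}=\id+O(\rho_{s,t})$ in $C^1$, we get
\[
\Phi_{s,t}z=\Psi_{s,t}z+(t-s)\mu(z)+O(\rho_{s,t}|t-s|+|t-s|^2),
\]
which gives \eqref{eq:taylor}. For \eqref{eq:defect}, subtract the expansion of $\T$ at $z$ from that of $\id$ at $\T z$.
\end{proof}

\begin{lemma}\label{lem:defect}
For every letter $i$ and non-empty word $I$,
\begin{equation}\label{eq:recD}
D_{iI}=\sigma_iD_I+\big(\nabla(\sigma_I\,\id)\circ\T\big)D_i .
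\end{equation}
This has two consequences.
\begin{enumerate}
\item If $\nu$ and $D$ vanish on a relatively open subset of $\Sigma$, then so does every $D_I$.
\item Suppose that $D_i=\E^rR_i$ for all $i$ on an open set $O$, with $r\ge0$ and $R_i$ smooth. Then on $\Sigma\cap O$ we have $D_I=0$ for $|I|\le r$, and $D_{i_1\dots i_rj}=r!\,\nu_{i_1}\cdots\nu_{i_r}R_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identity \eqref{eq:recD} follows from the chain rule and $\nabla\T\sigma_i=\sigma_i\circ\T-D_i$. In (i) the fields $\sigma_i$ are tangent to $\Sigma$, so they preserve vanishing on $\Sigma$, and we use induction. For (ii), induction on $l\le r$ shows that
\[
D_{i_1\dots i_lj}-\frac{r!}{(r-l)!}\,\nu_{i_1}\cdots\nu_{i_l}\,\E^{r-l}R_j
\]
is a smooth multiple of $\E^{r-l+1}$.
\end{proof}

\subsection{Perturbing an event}\label{app:perturb}

The following notation is used in the rest of the paper. Fix $a\in G_{n-1}$ with $\tau=\tau_n(a)<T$, and write
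\[
z=z_n(a),\quad J=\partial y^{n-1}_\tau,\quad\ell=\nabla\E(z)J,\quad\tau^h=\tau_n(a+h),
\]
\[
g(t,h)=\E(y^{n-1}_t(a+h)),\qquad\Delta(t)=\Phi_{\tau,t}(\T z)-\T(\Phi_{\tau,t}z).
\]
Changing the sign of $\E$ if necessary, we assume $g(t,0)<0$ on $[\tau_{n-1}(a),\tau)$. Since $y^{n-1}_t=\Phi_{0,t}\circ y^{n-1}_0$, the first-order expansion of $y^{n-1}_t$ at $a$ is uniform in $t$. In particular,
\begin{equation}\label{eq:g}
g(t,h)=g(t,0)+\ell_th+o(|h|)\qquad\text{uniformly in }t,
\end{equation}
where $\ell_t$ is continuous and $\ell_\tau=\ell$. The time $\tau_{n-1}$ is continuous at $a$, and $g<0$ near $(\tau_{n-1}(a),0)$. So for small $h$, $\tau^h$ is the first time after $\tau_{n-1}(a)$ at which $g(t,h)\ge0$, or $T$ if there is none. It follows that $\liminf_{h\to0}\tau^h\ge\tau$.

\begin{lemma}\label{lem:event}
\leavevmode
\begin{enumerate}
\item For each $c>0$, all small $h$ with $\ell h<-c|h|$ satisfy $\tau^{-h}<\tau<\tau^h$.
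\item If $\tau^h\to\tau$ as $h\to0$, then
\begin{equation}\label{eq:post}
y^n_\tau(a+h)-y^n_\tau(a)=(\mathrm{Id}+o(1))\big(\nabla\T(z)Jh-\Delta(\tau^h)+o(|h|)\big).
\end{equation}
In that case $y^n$ is differentiable at $a$ if and only if $h\mapsto\Delta(\tau^h)$ is differentiable at $0$.
\item If $\x$ is $1/p$-H\"older and $z$ is a drift point, then $\partial\tau_n=-\ell/\mu\E(z)$. If also $D=0$ on $\Sigma$ near $z$, then $a\in G_n$ and \eqref{eq:rec} holds.
\end{enumerate}
\end{lemma}

Part (iii) is a local form of the theorem of \cite{hs}.

\begin{proof}
(i) By \eqref{eq:g}, $g(\tau,-h)>0$. Also $g(t,h)<g(t,0)\le0$ on a fixed interval $[\tau-\delta,\tau]$, and $\tau^h>\tau-\delta$ for small $h$.

(ii) We have $z_n(a+h)=\Phi_{\tau,\tau^h}z+Jh+o(|h|)$. Therefore
\[
y^n_{\tau^h}(a+h)-y^n_{\tau^h}(a)=\T(z_n(a+h))-\Phi_{\tau,\tau^h}(\T z)=\nabla\T(z)Jh-\Delta(\tau^h)+o(|h|).
\]
Now apply $\Phi_{\tau^h,\tau}$ to both points. Its derivative tends to the identity.

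(iii) By tangency, $\sigma_I\E(z)=0$ for all $I$. Taking $k+1>p$ in \eqref{eq:taylor} gives $g(t,0)=(\mu\E(z)+o(1))(t-\tau)$. This changes sign at $\tau$, so $\tau^h\to\tau$. The formula follows from \eqref{eq:g} at $t=\tau^h$. If $D=0$ on $\Sigma$ near $z$, then Lemma \ref{lem:defect}(i) and \eqref{eq:defect} give $\Delta(t)=(D_\mu(z)+o(1))(t-\tau)$, and (ii) applies.
\end{proof}

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}

We need two published results. A real function on $\R^e$ that is nondecreasing in each coordinate is differentiable almost everywhere \cite{cc}. By Stepanov's theorem \cite[3.1.9]{federer}, any map $f$ on an open subset of $\R^e$ is differentiable at almost every $a$ at which $f(a+h)-f(a)=O(|h|)$.

\begin{lemma}\label{lem:cone}
Let $f$ map an open subset of $\R^e$ into $[0,M]$, and let $A$ be a subset of its domain. Suppose that for each $a\in A$ there is a non-empty open convex cone such that $f(a-h)\le f(a)\le f(a+h)$ for all small $h$ in that cone. Then $f$ is differentiable at almost every point of $A$.
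\end{lemma}

\begin{proof}
Each cone contains a basis of rational vectors. Splitting $A$ into countably many pieces, we may assume that this basis is the same for all $a\in A$ and that the inequalities hold for $|h|<r$. We may also assume that $A$ lies in an open ball of diameter less than $r$ inside the domain. Order $\R^e$ coordinatewise in the chosen basis, and set
\[
f_-(b)=\sup\{f(a):a\in A,\ a\le b\},\qquad f_+(b)=\inf\{f(a):a\in A,\ a\ge b\},
\]
with $\sup\emptyset=0$ and $\inf\emptyset=M$. Both functions are monotone, so they are differentiable almost everywhere. On the ball we have $f_-\le f\le f_+$, with equality on $A$. At a point of $A$ where both are differentiable, their derivatives must agree, and so $f$ is differentiable there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
\emph{Step 1: event times.} Let $\varphi(t)=\rho_{0,t}^p$. This function is nondecreasing, and $\rho_{s,t}^p\le|\varphi(t)-\varphi(s)|$ by superadditivity. By Lemma \ref{lem:event}(i), both $\tau_n$ and $\varphi\circ\tau_n$ satisfy the hypothesis of Lemma \ref{lem:cone} on $A_n$, with the cone $\{\ell h<-|\ell||h|/2\}$. So both are differentiable at almost every $a\in A_n$. This proves (i), and at such points
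\[
|\tau^h-\tau|+\rho^p_{\tau,\tau^h}=O(|h|).
\]

\emph{Step 2: solutions.} Fix such a point, and suppose that $\T$ commutes to order $k=\lceil p\rceil-1$ at $z$. Choose $\T$ for the $n$-th event as in Definition \ref{def:comm}. This does not change $y^n$ near $a$. By \eqref{eq:defect},
\[
\Delta(\tau^h)=D_\mu(z)\,\partial\tau_n\,h+O\big(|h|^{(k+1)/p}\big)+o(|h|).
\]
If $p$ is not an integer, then $k+1>p$, and \eqref{eq:post} gives differentiability and \eqref{eq:rec}. If $p$ is an integer, then \eqref{eq:post} gives $y^n_0(a+h)-y^n_0(a)=O(|h|)$, and Stepanov's theorem applies.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

We first treat a noise point in normal form. Let $\phi_u$ denote the flow of the vector field $\sigma_1$.

\begin{proposition}\label{prop:bad}
Let $m\ge1$, and let $O$ be an open neighbourhood of $z_0\in\Sigma$. Suppose that on $O$ we have $\sigma_1\E=1$, $D_1=0$, and $D_i=\E^{m-1}R_i$ for all $i$, where the $R_i$ are smooth and $R_2(z_0)\ne0$. Then the conclusion of Theorem \ref{thm:nec} holds for every $p>m$.
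\end{proposition}

\begin{proof}
We may assume $m<p<m+1$, because the Lyons lift to a larger $p$ does not change the flow. We work in the complete metric space of geometric $1/p$-H\"older rough paths. Write $F(a)=y^1_T(a)$.

\medskip
\emph{Step 1: constants.} Let $\zeta=[e_1,[e_1,\dots,[e_1,e_2]]]$ be the Lie bracket of length $m$, so that $\zeta=e_2$ if $m=1$. Let $V=\sum_I\zeta^I\sigma_I$ be the corresponding vector field. The only word in $\zeta$ that does not end in $1$ is $1\dots12$, and its coefficient is one. Since $R_1=0$, Lemma \ref{lem:defect}(ii) gives
\[
Q:=\sum_I\zeta^ID_I=(m-1)!\,R_2\qquad\text{on }\Sigma\cap O .
\]
Choose a closed ball $K\subset O$ centred at $z_0$ such that $|Q|\ge q>0$ on $K\cap\Sigma$. Let $C_0\ge1$ bound $|\nu|$, $|V\E|$, $|\mu\E|$ and $|D_\mu|$ on $K$. Put
\[
c=\frac1{8C_0},\qquad M=\max\Big\{8C_0,\frac{4C_0}{cq}\Big\}.
\]
By Chow's theorem \cite[Chapter 7]{fv}, there are piecewise linear paths $\gamma_\pm$ with step-$m$ signatures $\exp(\pm c\zeta)$. Let $L_0$ bound their lengths, and put $L=3C_0L_0$.

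Suppose that the signal moves at speed at least $M$ and that the solution is in $K$. Per unit length of the signal, $\E$ then changes by at most $2C_0$. It increases by at least $7/8$ in direction $e_1$, and decreases by at least $7/8$ in direction $-e_1$.

\medskip
\emph{Step 2: admissible signals.} Let $x^0_t=M(t\wedge t_0)e_1$. Choose $t_0\in(0,T)$ small, and then a small closed ball $U\subset O\cap\{\E<0\}$ near $z_0$, so that for this signal
\begin{equation}\label{eq:adm}
\Phi_{0,t}(U)\subset\operatorname{int}K\ \text{ for }t\le t_0,\qquad\E>0\ \text{ on }\Phi_{0,t_0}(U).
\end{equation}
This condition is open in the signal.

For a piecewise linear signal $x$, a \emph{climb} is an interval on which $\dot x=ve_1$ for a constant $v\ge M$. A \emph{dip} is an interval $[s,s']$ on which every solution that stays in $K$ satisfies $\E(y_t)<\E(y_s)$ for $s<t\le s'$. Call $x$ \emph{admissible} if \eqref{eq:adm} holds and $[0,t_0]$ is partitioned into finitely many climbs and dips. The signal $x^0$ is admissible.

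For an admissible $x$, call $a\in\operatorname{int}U$ \emph{clean} if $\tau_1(a)$ lies in the interior of a climb. The first event cannot occur in the interior of a dip. It occurs at a given time $s$ only if $a$ lies on the hypersurface $\Phi_{s,0}(\Sigma)$. Hence almost every $a\in U$ is clean. At a clean point, $\E(y^0_t)$ changes sign at $\tau_1$. So $\tau_1$ and $F$ are continuous there, jointly in the initial condition and the rough path.

\medskip
\emph{Step 3: refinement.} Given an admissible $x$ and an integer $N$, cut each climb into $2N$ equal \emph{cells}. On a cell, $x$ has increment $\epsilon e_1$, where $\epsilon\asymp1/N$ depends on the climb. The cell lasts at most $\epsilon/M$. Replace this increment by the concatenation of
\[
\text{the segment }-L\epsilon^{1/m}e_1,\qquad\text{the path }\epsilon^{1/m}\gamma_\pm,\qquad\text{the segment }(L\epsilon^{1/m}+\epsilon)e_1,
\]
run at constant speed over the same time. The signs alternate from cell to cell, and the increments on the old dips are kept. Call the new signal $\tilde x$.

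The speed on each cell is at least $M$. Since $7L/8>2C_0L_0$, the first two parts of a cell form a dip, and the third is a climb. The element $\exp(\pm c\epsilon\zeta)$ is central in the step-$m$ group, so the cell has step-$m$ signature
\[
\exp(\pm c\epsilon\zeta)\otimes\exp(\epsilon e_1).
\]

It follows that the step-$m$ lifts of $\tilde x$ and $x$ agree outside the old climbs and at every second cell endpoint. On a cell, $\tilde x$ covers a length $O(N^{-1/m})$ at constant speed, in a time of order $1/N$. So as $N\to\infty$, the lifts of $\tilde x$ are bounded in $1/m$-H\"older norm and converge uniformly to the lift of $x$. By interpolation \cite[Chapter 8]{fv}, they converge in the $1/p$-H\"older metric. This is where $p>m$ is used. In particular, $\tilde x$ is admissible for large $N$.

Apply \eqref{eq:taylor} to a cell, viewed as a path of bounded variation, with $k=m$. The increment of $\E$ along a solution in $K$ is
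\[
\epsilon\pm c\epsilon\,V\E+(\text{duration})\,\mu\E+O(\epsilon^{1+1/m}).
\]
For large $N$ we conclude:
\begin{equation}\label{eq:cell}
\begin{gathered}
\text{across each cell, $\E$ increases by an amount in $[\epsilon/2,2\epsilon]$,}\\
\text{and its maximum over the cell is attained only at the right endpoint.}
\end{gathered}
\end{equation}

\medskip
\emph{Step 4: refinement creates jumps.} Let $\mathcal B_0$ be the closed unit ball of rough paths around $x^0$. Let $\Lambda$ bound the Lipschitz constants of all $\Phi_{s,t}$ for signals in $\mathcal B_0$. Put $C_1=3\Lambda\|\sigma_1\|_\infty$ and $c_1=cq/(3\Lambda)$. For a given signal, call $(a',a'',\epsilon)$ an \emph{$\eta$-witness} for $a$ if $0<\epsilon<\eta$ and
\[
|a'-a|<C_1\epsilon,\quad|a''-a|<C_1\epsilon,\quad|a'-a''|<\eta\epsilon,\quad|F(a')-F(a'')|>c_1\epsilon .
\]
If $F$ is differentiable at $a$, the first three inequalities give $|F(a')-F(a'')|\le\|\partial F(a)\|\eta\epsilon+o(\epsilon)$. So $F$ is not differentiable at a point that has $\eta$-witnesses for arbitrarily small $\eta$.

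Let $x$ be admissible and in the interior of $\mathcal B_0$. Let $S$ be a compact set of clean points, and let $\eta>0$. We claim that, for large $N$, every $a\in S$ has an $\eta$-witness for $\tilde x$ in which $a'$ and $a''$ are clean for $\tilde x$.

Write $\tau=\tau_1(a)$ for the event time under $x$. By compactness there are $\delta,\kappa>0$ such that the following holds under $x$ for all $a\in S$. The interval $[\tau-2\delta,\tau+2\delta]$ lies in one climb, $\E(y^0_t)\le-\kappa$ for $t\le\tau-\delta$, and $\E(y^0_t)\ge\kappa$ on $[\tau+\delta,\tau+2\delta]$. Let $\epsilon$ be the cell parameter of that climb.

For the rest of this step, $\Phi$ is the flow of $\tilde x$. For large $N$, uniformly in $a\in S$, every $b$ with $|b-a|<C_1\epsilon$ lies in $\operatorname{int}U$, and $\E(\Phi_{0,t}b)$ satisfies the same two bounds with $\kappa/2$. By \eqref{eq:cell}, some cell endpoint $s\in(\tau-\delta,\tau+\delta)$ has $|\E(\Phi_{0,s}a)|\le2\epsilon$. Moreover, for all these $b$,
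\begin{equation}\label{eq:record}
\E(\Phi_{0,t}b)<\max\{0,\E(\Phi_{0,s}b)\}\qquad\text{for }t<s .
\end{equation}

Move $\Phi_{0,s}a$ along $\sigma_1$, for a time of at most $2\epsilon$ in absolute value, to a point $z\in\Sigma$. For small $u$ put $b_u=\Phi_{s,0}(\phi_uz)$. Then $|b_u-a|<C_1\epsilon$ and $\E(\Phi_{0,s}b_u)=u$. We compare the two signs of $u$, using \eqref{eq:cell} and \eqref{eq:record}.
\begin{itemize}
\item For small $u>0$, the first event occurs inside the climb that ends at $s$. Its time tends to $s$ as $u\downarrow0$.
\item For small $u<0$, it occurs inside the climb of the cell that starts at $s$. As $u\uparrow0$, its time tends to the unique $s'$ in that climb with $\Phi_{s,s'}z\in\Sigma$.
\end{itemize}
In both cases $b_u$ is clean, and
\[
\lim_{u\downarrow0}F(b_u)=\Phi_{s',T}\big(\Phi_{s,s'}(\T z)\big),\qquad
\lim_{u\uparrow0}F(b_u)=\Phi_{s',T}\big(\T(\Phi_{s,s'}z)\big).
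\]

Between $s'$ and the end of the cell, $\E$ rises by at most $2\epsilon$, so the signal covers a length of at most $3\epsilon$. The step-$m$ signature on $[s,s']$ is therefore
\[
\exp(\pm c\epsilon\zeta)\otimes\exp(re_1)=1\pm c\epsilon\zeta+re_1+O(\epsilon^2),\qquad|r|\le2\epsilon .
\]
Since $D_1=0$, equation \eqref{eq:defect} gives
\[
\Phi_{s,s'}(\T z)-\T(\Phi_{s,s'}z)=\pm c\epsilon\,Q(z)+(s'-s)D_\mu(z)+O(\epsilon^{1+1/m}).
\]
The second term has norm at most $C_0\epsilon/M\le cq\epsilon/4$. So for large $N$ the two limits of $F$ differ by at least $cq\epsilon/(2\Lambda)>c_1\epsilon$. Thus $(b_u,b_{-u},\epsilon)$ is an $\eta$-witness for small $u>0$, as claimed.

\medskip
\emph{Step 5: iteration.} We construct admissible signals $x^j$ and nested closed balls $\mathcal B_j$ centred at them. Given $x^{j-1}$ and $\mathcal B_{j-1}$, choose a compact set $S_j$ of clean points with $|U\setminus S_j|\le2^{-j}$. By Steps 3 and 4, there is an admissible $x^j$ in the interior of $\mathcal B_{j-1}$ for which each point of $S_j$ has a $2^{-j}$-witness with clean $a',a''$.

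A witness for $a$ also serves a neighbourhood of $a$, so finitely many witnesses suffice for $S_j$. By continuity at clean points, they remain witnesses for all signals in some closed ball $\mathcal B_j\subset\mathcal B_{j-1}$ around $x^j$, of positive radius at most $2^{-j}$.

Let $\x$ be the limit of the $x^j$. Passing to the limit in \eqref{eq:adm} gives $\tau_1\le t_0<T$ on $U$. Almost every $a\in U$ lies in infinitely many $S_j$. Since $\x$ belongs to every $\mathcal B_j$, such a point has $2^{-j}$-witnesses for infinitely many $j$. So $F$ is not differentiable there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Let $z_0$ be a point at which commutation to order $k$ fails.

\emph{Case 1, $z_0$ is a noise point.} Relabel the coordinates so that $\nu_1(z_0)\ne0$. Take a small flow box $O=\{\phi_uz\}$, where $z\in\Sigma$ is near $z_0$ and $|u|$ is small. On $O$, redefine
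\[
\E(\phi_uz)=u,\qquad\T(\phi_uz)=\phi_u(\T z).
\]
This changes neither $\Sigma$ nor $\T|_\Sigma$, and now $\sigma_1\E=1$ and $D_1=0$ on $O$.

Let $r$ be the largest integer such that every $D_i$ is a smooth multiple $\E^rR_i$ on $O$. By Lemma \ref{lem:defect}(ii) it exists and $r<k$. A smooth function on $O$ that vanishes on $\Sigma$ is a smooth multiple of $\E$. Hence some $R_i$, with $i\ne1$, is non-zero at some point of $\Sigma\cap O$. After relabelling, Proposition \ref{prop:bad} applies at that point with $m=r+1\le k<p$. Its proof uses $\E$ and $\T$ only on $O$.

\emph{Case 2, $z_0$ is a drift point.} By Lemma \ref{lem:defect}(i), we may move $z_0$ slightly so that $D_i(z_0)\ne0$ for some $i$. Fix $\beta\in(1/p,1)$ and let $W_t=\sum_{j\ge0}2^{-\beta j}\cos(2^j\pi t)$. This function is $\beta$-H\"older, and there is no $s$ at which $W_t-W_s=o(|t-s|^\beta)$ \cite{hardy}. Take $\x_{s,t}=\exp((W_t-W_s)e_i)$.

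As in Lemma \ref{lem:event}(iii), $\E(\Phi_{0,t}z_0)=(\mu\E(z_0)+o(1))t$. So there is a small open ball $U$ near $z_0$, on the side where $\E$ and $\mu\E(z_0)$ have opposite signs, on which $\tau_1<T$ and $z_1$ is a drift point with $D_i(z_1)\ne0$. By Lemma \ref{lem:event}(iii), $\tau_1$ is differentiable on $U$ with non-zero derivative.

Fix $a\in U$ and $h$ with $\partial\tau_1h=1$. Then $\tau^{\epsilon h}=\tau+\epsilon+o(\epsilon)$, and by continuity in $\epsilon$ it takes every value near $\tau$. Using \eqref{eq:defect} to order $\lceil p\rceil$,
\[
\Delta(t)=(D_i(z)+o(1))(W_t-W_\tau)+O(|t-\tau|).
\]
Thus $\Delta(\tau^{\epsilon h})/\epsilon$ is unbounded as $\epsilon\to0$. By Lemma \ref{lem:event}(ii), $y^1$ is not differentiable at $a$.
\end{proof}

\section{Proof of Theorem \ref{thm:bm}}\label{app:bm}

Let the Brownian motion $B$ be defined on $[0,\infty)$, and write $B_{s,t}=B_t-B_s$. Its lift is $2/5$-H\"older, so we take $p=5/2$. In Steps 1 and 2 we fix $a$ and $n$, and work on the event $\{a\in G_{n-1},\ \tau_n<T\}$ with the notation of Section \ref{app:perturb}. Lemma \ref{lem:taylor} gives, uniformly in $s$ and $t$,
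\begin{equation}\label{eq:bmexp}
\begin{aligned}
g(t,0)-g(s,0)&=\nu(y^{n-1}_s)B_{s,t}+O(|t-s|^{4/5}),\\
\Delta(t)&=D(z)B_{\tau,t}+O(|t-\tau|^{4/5}).
\end{aligned}
\end{equation}

\emph{Step 1: sufficiency at noise points, and part (iii).} Let $\theta_j$ be the first time after $\tau_{n-1}$ at which $|g(t,0)|\le2^{-j}$, or $T$ if there is none. These stopping times increase to $\tau$. Let $u_j$ be the unit vector in the direction of $\nu(y^{n-1}_{\theta_j})$, or $e_1$ if that vector is zero. Our sign convention for $\E$ is fixed at time $\tau_{n-1}$, so $u_j$ is known at time $\theta_j$. Put $\delta_j=2^{-7j/4}$. By the strong Markov property and the reflection principle,
\[
\mathbb P\Big(\max_{0\le t\le\delta_j}\langle u_j,B_{\theta_j,\theta_j+t}\rangle\le2^{-15j/16}\Big)\le2^{-15j/16}\delta_j^{-1/2}=2^{-j/16}.
\]

Suppose that $z$ is a noise point. Both $2^{-j}$ and $\delta_j^{4/5}$ are $o(2^{-15j/16})$. By the Borel--Cantelli lemma and \eqref{eq:bmexp}, almost surely, for all large $j$, $g(\cdot,0)$ exceeds $2^{-j}$ somewhere in $[\theta_j,\theta_j+\delta_j]$. It is at most $-2^{-j}$ on $[\tau_{n-1},\theta_j]$. So both $\tau$ and $\tau^h$ lie in $[\theta_j,\theta_j+\delta_j]$ whenever $h$ is small and $\sup_t|g(t,h)-g(t,0)|<2^{-j}$. By \eqref{eq:g},
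\[
\tau^h-\tau=O(|h|^{7/4}),
\]
and so $\partial\tau_n=0$.

If \eqref{eq:rank} holds at $z$, choose $\T$ with $D(z)=0$. Then $\Delta(\tau^h)=O(|h|^{7/5})$, and \eqref{eq:post} gives $a\in G_n$ and \eqref{eq:rec}. At drift points, \eqref{eq:rank} says that $D=0$, and Lemma \ref{lem:event}(iii) applies. Induction on $n$ proves (iii).

\medskip
\emph{Step 2: part (i).} The paths $B^j_t=2^jB_{\tau,\tau+4^{-j}t}$, $t\in[0,2]$, are Brownian motions. Each ball in path space has positive Wiener measure, so it contains infinitely many $B^j$ with positive probability. By Blumenthal's zero-one law this probability is one. Hence, almost surely, for every $u\in\R^d$ some subsequence of $B^j$ converges uniformly to $t\mapsto tu$.

Let $a\in A_n\cap G_n$, and choose $h$ with $\ell h=-1$. By Lemma \ref{lem:event}, $\tau^{\epsilon h}>\tau$ for small $\epsilon>0$, and $\Delta(\tau^{\epsilon h})/\epsilon$ converges to some vector $\xi$.

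Suppose first that $\nu(z)\ne0$, and take any $u$ with $\nu(z)u=1$. Along the subsequence for $u$, equations \eqref{eq:g} and \eqref{eq:bmexp} give
\[
2^jg(\tau+4^{-j}t,\,2^{-j}h)\to t-1\qquad\text{uniformly on }[0,2].
\]
Hence $4^j(\tau^{2^{-j}h}-\tau)\to1$ and $2^j\Delta(\tau^{2^{-j}h})\to D(z)u$. So $D(z)u=\xi$ for all such $u$, which implies \eqref{eq:rank}.

Suppose now that $\nu(z)=0$. Let $t_j=\tau^{4^{-j}h}$ and $\lambda=\partial\tau_nh=\lim4^j(t_j-\tau)\ge0$. We first show that $\lambda>0$. The lifts of the $B^j$ are identically distributed, so by Fatou's lemma their H\"older norms are almost surely bounded along a subsequence. If $\lambda=0$, then along that subsequence
\[
\rho_{\tau,t_j}\le C2^{-j}\big(4^j(t_j-\tau)\big)^{2/5}=o(2^{-j}).
\]
Then \eqref{eq:taylor} with $k=1$ gives $g(t_j,0)=o(4^{-j})$. But $g(t_j,0)=4^{-j}(1+o(1))$ by \eqref{eq:g}, a contradiction.

Put $h'=h/\lambda$, so that $4^j(\tau^{4^{-j}h'}-\tau)\to1$. For any $u$, along the subsequence for $u$, we get $2^j\Delta(\tau^{4^{-j}h'})\to D(z)u$. The left side is $O(2^{-j})$ by differentiability. So $D(z)=0$, which is \eqref{eq:rank}.

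\medskip
\emph{Step 3: part (ii).} By Steps 1 and 2, it remains to prove sufficiency when $\nu(z_1)=0$ and $D(z_1)=0$. Fix the rough path. Let $f$ be an entry of $D$, let $i$ be a letter, and let $P$ be a compact subset of
\[
\{z\in\Sigma:\ \nu(z)=0,\ f(z)=0,\ \sigma_if(z)\ne0\}.
\]
On $P$ we have $\sigma_i\E=0$ and $\sigma_if\neq0$, so $\nabla\E$ and $\nabla f$ are linearly independent on a neighbourhood of $P$.

Suppose that $\Phi_{0,t}a\in P$ for some $t\in[s,s+\delta]$. By \eqref{eq:taylor}, the point $y=\Phi_{0,s}a$ satisfies
\[
\operatorname{dist}(y,P)\le C\delta^{2/5},\qquad|f(y)|\le C\delta^{2/5},\qquad|\E(y)|\le C\delta^{4/5}.
\]
These $y$, and hence these $a$, lie in a set of measure $O(\delta^{6/5})$. Sum over $O(1/\delta)$ time intervals and let $\delta\to0$. We find that for almost every $a$ the path $y^0$ avoids $P$.

The displayed sets are countable unions of compact sets. So for almost every $a$, if $\nu$ and $D$ vanish at $z_1$, then so do all $\sigma_iD_j$. By \eqref{eq:recD}, $\T$ then commutes to order two at $z_1$. Theorem \ref{thm:suff} gives $a\in G_1$ for almost all such $a$. The set of pairs $(B,a)$ with $a\in G_1$ is coanalytic, hence measurable, and Fubini's theorem completes the proof. \qed

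\section{Vanishing gradients}\label{app:zero}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Let $Z$ be a Borel null set containing the exceptional times of Assumption \ref{ass:rough}. Let $S$ be the set of $a\in A_n$ such that $z_n$ is a noise point and $\partial\tau_n$ exists and is non-zero. By Theorem \ref{thm:suff}(i), it suffices to show that $S$ is null.

For $a\in S$, choose $h$ with $\partial\tau_nh=2$. For small $\epsilon>0$ we have $\tau^{\epsilon h}>\tau+\epsilon$, so $g(\tau+\epsilon,\epsilon h)<0$. By \eqref{eq:g}, $g(\tau+\epsilon,0)\le C\epsilon$. Then \eqref{eq:taylor} gives
\[
\nu(z)\,x_{\tau,\tau+\epsilon}\le C'\epsilon^{\min(2\alpha,1)}.
\]
Hence $\tau_n(S)\subset Z$.

Since $\tau_n$ is differentiable on $S$, this set is a countable union of pieces on each of which $\tau_n$ agrees with a Lipschitz function $f:\R^e\to\R$ \cite[3.1.8]{federer}. At almost every point of a piece, $\nabla f=\partial\tau_n\ne0$. By the coarea formula, $\nabla f=0$ almost everywhere on $f^{-1}(Z)$. So each piece is null.

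For fractional Brownian motion, the canonical lift is $\alpha$-H\"older for every $\alpha<H$ \cite[Chapter 15]{fv}. Take $\alpha\in(H/2,H)$. For fixed $t$, the sequence $2^{jH}x_{t,t+2^{-j}}$ is stationary and Gaussian with correlations tending to zero. It is therefore ergodic, and almost surely every point of $\R^d$ is one of its limit points. Since $\min(2\alpha,1)>H$, Assumption \ref{ass:rough} follows from Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:net}]
Append the weights to the state. The flow is affine, so the estimates of Section \ref{app:flow} hold although the drift is unbounded. On $\{v^k=\psi\}$, the transition agrees with the map $v^k\mapsto v^k-\psi$, $i^j\mapsto i^j+w_{kj}$. For this map $D=0$. Every point of the surface is a noise point, because $\gamma_1\ne0$.

Given the past up to a spike, the neurons evolve independently until the next one. Their free potentials have non-degenerate Gaussian marginals, so their hitting times of $\psi$ have no atoms. Almost surely, then, each spike involves exactly one neuron, and the other potentials stay strictly below $\psi$ up to and slightly beyond that time. For nearby initial conditions the event is therefore determined by a single surface. Step 1 of Section \ref{app:bm} applies to each spike in turn, and gives $a\in G_n$ and $\partial\tau_n=0$.
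\end{proof}

\end{document}
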